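\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newcommand{\vu}{\mathbf{u}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mSigma}{\boldsymbol{\Sigma}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
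\newtheorem{remark}{Remark}

\title{Convergence of Particle Langevin Forcing Estimates\\ via a Covariance Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the nonasymptotic error bound of Glyn-Davies, Duffin, Kazlauskaite, Girolami and Akyildiz for the interacting particle Langevin algorithm (IPLA), applied to forcing estimation in a statistical finite element model of the linear Poisson equation. The original argument imports a discretisation theorem for Langevin diffusions and a concentration bound for strongly log-concave measures. We replace both with a one-line induction on the norm of a covariance matrix. The proof stays in discrete time and uses only linear algebra and basic probability. It also gives a stronger inequality: the term of order $\gamma^{1/2}$ in the step-size $\gamma$ disappears, so the number of iterations needed is linear in the condition number and logarithmic in the accuracy.
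\end{abstract}

\section{Introduction}
\label{sec:intro}
Recovering the source term of a partial differential equation (PDE) from noisy measurements of its solution is a basic inverse problem. When the equation is itself uncertain, the solution becomes a latent variable that must be integrated out. A model case is the Poisson problem with known log-diffusivity $\theta$,
\[
 -\nabla\cdot(e^\theta\nabla u)=f+\epsilon \quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
where $\epsilon$ is a Gaussian process. After discretisation, $u$ and $f$ become vectors $\vu,\vb\in\bR^{n_u}$. Given data $\vy$, the goal is the marginal \textit{maximum a posteriori} (MMAP) estimator
\begin{equation}\label{eq:mmap}
 \vb^\star=\operatorname*{arg\,max}_{\vb}\,p(\vb|\vy),\qquad
 p(\vb|\vy)\propto\int p(\vy|\vu)\,p(\vu|\vb)\,p(\vb)\,\mathrm{d}\vu .
\end{equation}
Glyn-Davies et al.~\cite{source} approximate $\vb^\star$ by the iterates $\vb_k$ of the interacting particle Langevin algorithm (IPLA), run with $N$ particles and step-size $\gamma$. Their main result \cite[Theorem~1]{source} is that, for $\gamma\le 2/(\mu+L)$,
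\begin{equation}\label{eq:original}
 \bE\big[\|\vb_k-\vb^\star\|^2\big]^{1/2}
 \le \sqrt{\frac{2n_u}{N\mu}}+(1-\mu\gamma)^kW_2(\nu_0,\tilde\pi)
 +1.65\,\frac{L}{\mu}\sqrt{\frac{(N+1)n_u}{N}}\,\gamma^{1/2}.
\end{equation}
Here $\mu$ and $L$ are the extreme eigenvalues of the Hessian of the joint potential, and $W_2(\nu_0,\tilde\pi)$ measures the quality of the initialisation (see section~\ref{sec:background}, and Remark~\ref{rem:L} for a misprint in the definition of $L$ in \cite{source}). This paper gives a direct proof of \eqref{eq:original}. We first describe the work on which it builds.

\subsection{Statistical Finite Elements}
The statistical finite element method (statFEM) of Girolami et al.~\cite{statfem} turns a randomly forced PDE into a prior on finite element coefficients, which is then conditioned on data. Akyildiz et al.~\cite{statfemula} sample the resulting distributions with the unadjusted Langevin algorithm (ULA), and \cite{source} adds parameter estimation. For a linear equation with a Gaussian prior on the forcing, the whole model is Gaussian.

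\subsection{Error bounds for particle Langevin methods}
IPLA was proposed by Akyildiz et al.~\cite{ipla} as a variant of the particle gradient descent of Kuntz, Lim and Johansen~\cite{pgd}. The general error bounds for these methods \cite{ipla,caprio} have three terms, as in \eqref{eq:original}.

The only earlier proof of \eqref{eq:original} that we know is the one in \cite[Appendices~A and~B]{source}, which has four ingredients. Strong convexity is obtained from a Schur complement and the Woodbury identity. Lemmas from \cite{kipl} transfer it to a rescaled particle system. The ULA theorem of Dalalyan and Karagulyan \cite[Theorem~1]{dk}, which compares the chain with a continuous-time diffusion, bounds the distance from that system to a Gibbs measure. Finally, a concentration bound from \cite{ipla} places a marginal of this measure near $\vb^\star$. Sharper ULA estimates are now available \cite{pw}, but they too rest on a comparison with the diffusion, and they count the bias in all $(N+1)n_u$ coordinates.

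Several ideas used below are known. The rescaling of the particles by $N^{-1/2}$ comes from \cite{ipla}, and the rescaled potential appears in \cite{kipl,source}. Driving two chains with the same noise is the standard synchronous coupling. That ULA with a Gaussian target is a linear recursion with an explicit covariance is classical; see Wibisono \cite[Example~2]{wibisono}. Chen et al.~\cite{deloc} show, for Gaussian targets among others, that low-dimensional marginals of ULA are much less biased than the full law. Closest to our conclusion, Kuntz et al.\ \cite[Example~2]{pgd} observe that their parameter estimates have no step-size bias in a Gaussian toy model. The preprint \cite{connections} also notes a case where discretisation error drops out of the parameter update of a related scheme.

\subsection{Our contribution}
To prove \eqref{eq:original}, there is no need to show that the particle system is close to its Gibbs measure. A copy of the chain started from that measure has the correct mean at every step. The operator norm of its covariance stays of order $1/N$, and this controls each of the $n_u$ coordinates of interest. From this we obtain the following.
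\begin{itemize}
 \item We prove \eqref{eq:original} for the full range of step-sizes, with a smaller first term and without the third term (Theorem~\ref{thm:main}). The proof invokes none of the results cited above.
 \item We reduce the iteration count for accuracy $\varepsilon$ from $\widetilde{\mathcal O}(n_u\kappa^2\varepsilon^{-2})$ to $\widetilde{\mathcal O}(\kappa)$, where $\kappa=L/\mu$ and $\widetilde{\mathcal O}$ hides logarithms (Remark~\ref{rem:complexity}).
 \item Separately, we check that \eqref{eq:original} fails for every larger step-size (Proposition~\ref{prop:range}), which settles how $L$ must be defined.
\end{itemize}
Section~\ref{sec:background} fixes the model and the algorithm, section~\ref{sec:analysis} states the results, and section~\ref{sec:conclusions} discusses their scope. The whole proof of \eqref{eq:original} is contained in Appendices~\ref{app:lemma} and~\ref{app:theorem}.

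\section{Technical Background}
\label{sec:background}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The distance $W_2(\nu,\nu')$ is the infimum of $\bE[\|\vx-\vx'\|^2]^{1/2}$ over all couplings of $\vx\sim\nu$ and $\vx'\sim\nu'$.

\subsection{The statFEM Model for the Linear Poisson PDE}
The discretised model of \cite[Section~3]{source} is
\[
 p(\vb)=\cN(\vm,\mSigma),\qquad
 p(\vu|\vb)=\cN(\mA^{-1}\vb,\mA^{-1}\mG\mA^{-\top}),\qquad
 p(\vy|\vu)=\cN(\mH\vu,\mR).
\]
As in \cite{source}, the stiffness matrix $\mA$ is invertible and the covariances $\mSigma,\mG,\mR$ are positive definite. The observation matrix $\mH$ is arbitrary. Since $\theta$ and $\vy$ are fixed, we write $\Psi$ for the joint potential called $\Psi^y_\theta$ there. Thus $p(\vu,\vb|\vy)\propto e^{-\Psi(\vu,\vb)}$, where, after dropping a constant,
\begin{equation}\label{eq:potential}
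 \Psi(\vu,\vb)=\tfrac12\|\mG^{-1/2}(\mA\vu-\vb)\|^2+\tfrac12\|\mR^{-1/2}(\mH\vu-\vy)\|^2+\tfrac12\|\mSigma^{-1/2}(\vb-\vm)\|^2 .
\end{equation}
Its Hessian is a constant matrix, and we set
\[
 \mQ=\nabla^2\Psi,\qquad \mu=\lambda_{\min}(\mQ),\qquad L=\lambda_{\max}(\mQ).
\]

\subsection{The Interacting Particle Langevin Algorithm}
One step of IPLA is
\begin{align}
 \vb_{k+1}&=\vb_k-\frac{\gamma}{N}\sum_{n=1}^N\nabla_{\vb}\Psi(\vu_k^{(n)},\vb_k)+\sqrt{\frac{2\gamma}{N}}\,\vzeta^{(0)}_{k+1},\label{eq:ipla-b}\\
 \vu^{(n)}_{k+1}&=\vu_k^{(n)}-\gamma\nabla_{\vu}\Psi(\vu_k^{(n)},\vb_k)+\sqrt{2\gamma}\,\vzeta^{(n)}_{k+1},\qquad n=1,\dots,N.\label{eq:ipla-u}
\end{align}
The $\vzeta_k^{(n)}$ are standard Gaussian vectors in $\bR^{n_u}$, independent of each other and of the initial state. Following \cite[Appendix~B]{source}, we use the rescaled state and the Gibbs measure
\begin{equation}\label{eq:state}
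 \vx_k=\Big(\vb_k,\frac{\vu_k^{(1)}}{\sqrt N},\dots,\frac{\vu_k^{(N)}}{\sqrt N}\Big),\qquad
 \tilde\pi(\vb,\vp_1,\dots,\vp_N)\propto\exp\Big(-\sum_{n=1}^N\Psi(\sqrt N\vp_n,\vb)\Big).
\end{equation}
The law of $\vx_0$ is denoted by $\nu_0$. It need not be Gaussian, and the initial particles may be dependent.

\section{Convergence analysis}
\label{sec:analysis}
We begin by locating the MMAP estimator within the minimiser of the joint potential.

\begin{lemma}\label{lem:quadratic}
We have $\mu>0$. The maximiser $\vb^\star$ in \eqref{eq:mmap} is unique, and there is a vector $\vu^\star$ such that, with $\vv^\star=(\vu^\star,\vb^\star)$,
\begin{equation}\label{eq:quadratic}
 \Psi(\vv)=\Psi(\vv^\star)+\tfrac12(\vv-\vv^\star)^\top\mQ(\vv-\vv^\star)\qquad\text{for all }\vv=(\vu,\vb).
\end{equation}
\end{lemma}
\begin{proof}
This is shown in Appendix~\ref{app:lemma}.
\end{proof}

\begin{theorem}\label{thm:main}
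Let $N\ge1$, $0<\gamma\le2/(\mu+L)$ and $W_2(\nu_0,\tilde\pi)<\infty$. For every $k\ge0$, the iterates of \eqref{eq:ipla-b}--\eqref{eq:ipla-u} satisfy
\begin{equation}\label{eq:main}
 \bE\big[\|\vb_k-\vb^\star\|^2\big]^{1/2}\le\sqrt{\frac{2n_u}{N\mu(2-\mu\gamma)}}+(1-\mu\gamma)^kW_2(\nu_0,\tilde\pi).
\end{equation}
In particular, \eqref{eq:original} holds, even with its last term deleted.
\end{theorem}
\begin{proof}
This is shown in Appendix~\ref{app:theorem}.
\end{proof}

The next statement is not needed for the theorem. It shows that no admissible step-size has been left out.

\begin{proposition}\label{prop:range}
Let $N\geq 1$ and $\gamma>2/(\mu+L)$. For every constant $B$, there are $k\ge1$ and a deterministic initial state such that
\[
 \bE\big[\|\vb_k-\vb^\star\|^2\big]^{1/2}>B+|1-\mu\gamma|^kW_2(\nu_0,\tilde\pi).
\]
Moreover, if $\Phi$ is the sum of the first two terms of \eqref{eq:potential}, then $\lambda_{\max}(\nabla^2\Phi)<L$.
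\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:range}.
\end{proof}

\begin{remark}\label{rem:L}
The printed statement of \cite[Theorem~1]{source} defines $L$ as $\lambda_{\max}(\nabla^2\Phi)$, leaving out the prior. Its proof uses $L$ as an upper bound for $\nabla^2\Psi$, and we have adopted that meaning. By Proposition~\ref{prop:range}, the printed definition admits additional step-sizes, and the assertion is false at each of them. At all remaining step-sizes, \eqref{eq:main} implies \eqref{eq:original} whichever value of $L$ is put in the last term. \hfill$\diamond$
\end{remark}

\begin{remark}\label{rem:complexity}
The step-size need not shrink with the target accuracy $\varepsilon$. Take $\gamma=2/(\mu+L)$, so that $\mu\gamma=2/(\kappa+1)$. Each term of \eqref{eq:main} is at most $\varepsilon/2$ once
\[
 N\ge\frac{8n_u}{\mu\varepsilon^2},\qquad k\ge\frac{\kappa+1}{2}\,\log\frac{2W_2(\nu_0,\tilde\pi)}{\varepsilon}.
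\]
The logarithm is bounded uniformly in $N$ if every pair $(\vu_0^{(n)},\vb_0)$ equals a fixed $\vv_0$, since \eqref{eq:gibbs} below then gives $W_2(\nu_0,\tilde\pi)^2\le\|\vv_0-\vv^\star\|^2+2n_u/\mu$. By comparison, \cite[Remark~1]{source} uses $\widetilde{\mathcal O}(n_u\kappa^2\varepsilon^{-2})$ iterations with the same order of $N$. \hfill$\diamond$
\end{remark}

\begin{remark}
Appendix~\ref{app:theorem} uses the model only through Lemma~\ref{lem:quadratic}, so it also covers a fixed positive definite preconditioner $\mP=\operatorname{diag}(\mP_{\vu},\mP_{\vb})$. As in \cite[Remark~2]{source}, the substitution $\vv\mapsto\mP^{-1/2}\vv$ turns the preconditioned scheme into \eqref{eq:ipla-b}--\eqref{eq:ipla-u} for a quadratic potential with Hessian $\mP^{1/2}\mQ\mP^{1/2}$. Theorem~\ref{thm:main} then bounds $\mP_{\vb}^{-1/2}(\vb_k-\vb^\star)$, with $\mu$, $L$ and $W_2$ computed in the new coordinates. \hfill$\diamond$
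\end{remark}

\section{Conclusions}
\label{sec:conclusions}
The error bound of \cite{source} follows from a linear recursion and a bound on its covariance, and this route removes the $\gamma^{1/2}$ term. The argument depends on the gradient of the potential being affine, which is what keeps the mean of the comparison chain exact. Like the original theorem, it makes no claim about diffusivity estimation or nonlinear equations.

\appendix
\section{Proof of Lemma~\ref{lem:quadratic}}
\label{app:lemma}
For $\vv=(\vu,\vb)$, the quadratic part of \eqref{eq:potential} gives
\[
 \vv^\top\mQ\vv=\|\mG^{-1/2}(\mA\vu-\vb)\|^2+\|\mR^{-1/2}\mH\vu\|^2+\|\mSigma^{-1/2}\vb\|^2 .
\]
This vanishes only if $\vb=0$ and $\mA\vu=0$, that is, only if $\vv=0$. Hence $\mu>0$, and expanding $\Psi$ about its minimiser $\vv^\star$ gives \eqref{eq:quadratic}. The posterior $p(\vu,\vb|\vy)\propto e^{-\Psi}$ is therefore $\cN(\vv^\star,\mQ^{-1})$. Its $\vb$-marginal is Gaussian, so its unique mode $\vb^\star$ is its mean, the second block of $\vv^\star$. \qed

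\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}
\paragraph{The recursion is linear.}
For $\vx=(\vb,\vp_1,\dots,\vp_N)$, put
\[
 \mT_n\vx=(\sqrt N\vp_n,\vb),\qquad V(\vx)=\frac1N\sum_{n=1}^N\Psi(\mT_n\vx).
\]
By Lemma~\ref{lem:quadratic}, $V$ is quadratic with Hessian $\mK=\frac1N\sum_n\mT_n^\top\mQ\mT_n$, and every summand is minimised at $\vx^\star=(\vb^\star,\vu^\star/\sqrt N,\dots,\vu^\star/\sqrt N)$. Since $\frac1N\sum_n\|\mT_n\vx\|^2=\|\vx\|^2$ and $\tilde\pi\propto e^{-NV}$, we have
\begin{equation}\label{eq:gibbs}
 \mu\mI\preceq\mK\preceq L\mI,\qquad\tilde\pi=\cN\big(\vx^\star,(N\mK)^{-1}\big).
\end{equation}
The chain rule gives $\nabla_{\vb}V(\vx)=\frac1N\sum_n\nabla_{\vb}\Psi(\mT_n\vx)$ and $\nabla_{\vp_n}V(\vx)=N^{-1/2}\nabla_{\vu}\Psi(\mT_n\vx)$. So, after dividing \eqref{eq:ipla-u} by $\sqrt N$, the drift of the algorithm is $-\gamma\nabla V(\vx_k)=-\gamma\mK(\vx_k-\vx^\star)$. That is,
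\begin{equation}\label{eq:linear}
 \vx_{k+1}-\vx^\star=\mM(\vx_k-\vx^\star)+\sqrt{2\gamma/N}\,\vzeta_{k+1},\qquad\mM=\mI-\gamma\mK,
\end{equation}
where $\vzeta_k=(\vzeta_k^{(0)},\dots,\vzeta_k^{(N)})$. The symmetric matrix $\mM$ has eigenvalues in $[1-\gamma L,1-\gamma\mu]$, and the step-size condition says that $\gamma L-1\le1-\gamma\mu$. Hence $\|\mM\|\le\rho$, where $\rho=1-\mu\gamma\in[0,1)$.

\paragraph{The covariance stays small.}
Take any coupling $(\vx_0,\vx_0')$ of $\nu_0$ and $\tilde\pi$, independent of the noise. Let $\vx_k'$ solve \eqref{eq:linear} from $\vx_0'$ with the same noise as $\vx_k$, and let $\vb_k'$ be its first block. By \eqref{eq:gibbs} and \eqref{eq:linear}, $\vx_k'$ has mean $\vx^\star$ for every $k$, and its covariance obeys $\mC_{k+1}=\mM\mC_k\mM+(2\gamma/N)\mI$. Set
\[
 c=\frac{2\gamma}{N(1-\rho^2)}=\frac{2}{N\mu(2-\mu\gamma)}.
\]
Then $\|\mC_0\|\le1/(N\mu)\le c$, and by induction
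\[
 \|\mC_{k+1}\|\le\rho^2\|\mC_k\|+2\gamma/N\le\rho^2c+2\gamma/N=c .
\]
Each of the $n_u$ coordinates of $\vb_k'-\vb^\star$ therefore has mean zero and variance at most $c$.

\paragraph{The initial state is forgotten.}
The noise cancels between the two chains, so
\[
 \|\vb_k-\vb_k'\|\le\|\vx_k-\vx_k'\|=\|\mM^k(\vx_0-\vx_0')\|\le\rho^k\|\vx_0-\vx_0'\|.
\]
Applying Minkowski's inequality to $\vb_k-\vb^\star=(\vb_k'-\vb^\star)+(\vb_k-\vb_k')$ gives
\[
 \bE\big[\|\vb_k-\vb^\star\|^2\big]^{1/2}\le\sqrt{n_uc}+\rho^k\,\bE\big[\|\vx_0-\vx_0'\|^2\big]^{1/2}.
\]
Taking the infimum over couplings proves \eqref{eq:main}. Since $2-\mu\gamma=1+\rho\ge1$, the bound \eqref{eq:original} follows. \qed

\section{Proof of Proposition~\ref{prop:range}}
\label{app:range}
Both $\mQ$ and $\nabla^2\Phi$ have the invertible lower-left block $-\mG^{-1}\mA$. Hence every eigenvector $\vw=(\vw_{\vu},\vw_{\vb})$ of either matrix has $\vw_{\vb}\ne0$. Also, $\mQ$ is not a multiple of $\mI$, so $\mu<L$. Taking $\vw$ to be a unit eigenvector for the largest eigenvalue of $\nabla^2\Phi$ gives the second claim:
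\[
 L\ge\vw^\top\mQ\vw=\lambda_{\max}(\nabla^2\Phi)+\vw_{\vb}^\top\mSigma^{-1}\vw_{\vb}>\lambda_{\max}(\nabla^2\Phi).
\]

For the first claim, take instead a unit vector with $\mQ\vw=L\vw$. Start from $(\vu_0^{(n)},\vb_0)=\vv^\star+t\vw$ for all $n$, where $t>0$. Since $\nabla\Psi(\vv)=\mQ(\vv-\vv^\star)$, taking expectations in \eqref{eq:ipla-b}--\eqref{eq:ipla-u} shows by induction that $\bE[(\vu_k^{(n)},\vb_k)]=\vv^\star+t(1-\gamma L)^k\vw$. As $\|\vx_0-\vx^\star\|=t$, we obtain
\[
 \bE\big[\|\vb_k-\vb^\star\|^2\big]^{1/2}\ge t\,|1-\gamma L|^k\|\vw_{\vb}\|,\qquad
 W_2(\nu_0,\tilde\pi)\le t+W_2(\delta_{\vx^\star},\tilde\pi).
\]
The inequalities $\gamma(\mu+L)>2$ and $L>\mu$ imply $\gamma L-1>|1-\mu\gamma|$. We may therefore fix $k\geq1$ with $(\gamma L-1)^k\|\vw_{\vb}\|>|1-\mu\gamma|^k$, and the claim holds for all sufficiently large $t$. \qed

\end{document}
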